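# ALMOST EVERYWHERE CONVERGENCE OF THE INVERSE FREE KRYLOV SUBSPACE METHOD TO THE SMALLEST EIGENVALUE FOR LARGE PENCILS AND GENERIC PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the inverse free Krylov subspace method of Golub and Ye, with a fixed preconditioner and a fixed number $m$ of inner steps, finds the smallest eigenvalue of a real symmetric definite pencil of order $n$. Suppose that $n\ge 63m+19\nu+30$, where $\nu$ is the largest multiplicity of an eigenvalue. We prove that, for every preconditioner outside a proper algebraic set, almost every initial vector leads to the smallest eigenvalue, and the ratio of successive eigenvalue errors has a limit in $(0,1)$. For every $m\ge2$, we construct pencils on which the unpreconditioned method, started from a Gaussian vector, stops at the median eigenvalue with probability arbitrarily close to one. For $m\ge20$ they satisfy the size condition, so the exceptional set cannot be omitted. For $m=1$, almost every start leads to the smallest eigenvalue for every pencil and every preconditioner.

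## 1 Introduction

Let $A$ and $B$ be real symmetric $n\times n$ matrices with $B>0$, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $Ax=\lambda Bx$. When factorizations are too expensive, $\lambda_1$ is commonly computed by minimizing $\rho(x)=x^TAx/x^TBx$ over a sequence of small subspaces. The inverse free method of Golub and Ye [10] uses the Krylov subspace of degree $m$ generated by $A-\rho(x)B$ and $x$, and it is preconditioned by a congruence of the pencil. For $m=1$ it is preconditioned steepest descent. For $B=I$, without preconditioning, it is the restarted Lanczos method.

Golub and Ye proved that the method converges to *some* eigenvalue, and they bounded its rate once $\rho(x)<\lambda_2$. After their Theorem 2, they recalled that steepest descent for $B=I$ reaches $\lambda_1$ from any vector with a component in its eigenspace, and they noted that nothing comparable was known for $B\ne I$. This gap affects the whole theory. A random vector rarely satisfies $\rho(x)<\lambda_2$, and preconditioning turns even a standard problem into one with $B\ne I$.

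Global results for $B=I$ go back to Hestenes and Karush [11] and include restarted Lanczos [1]. They rely on each iterate being a polynomial in one fixed matrix applied to the initial vector. This structure is lost when the matrices $A-\rho B$ do not commute. The sharp bounds for preconditioned gradient methods [13, 17] do not exclude convergence to a higher eigenvalue. The condition on the initial vector has been relaxed, but not removed, for a variant of preconditioned inverse iteration [3]. Other algorithms obtain global guarantees by solving linear systems with $B$ [9] or by drawing a new random direction at every step [6]. Saddle avoidance theorems in optimization [14, 16] need an iteration map that is smooth at the saddle point, and a Rayleigh–Ritz step is in general not differentiable at an eigenvector.

In this paper, we treat the unmodified method in exact arithmetic, with $m$ and the preconditioner fixed. Our main result, Theorem 4, concerns any pencil with

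$$n\ge 63m+19\nu+30, \tag{1}$$

where $\nu$ is the largest multiplicity of an eigenvalue. For all preconditioners outside a proper algebraic set, the method converges to $\lambda_1$ from almost every initial vector, and the convergence is exactly linear. For simple eigenvalues and $n=7585$, the order of the first example in [10], condition (1) allows $m\le119$. We know of no earlier theorem of this kind for the preconditioned method with $m\ge2$.

Some hypothesis is necessary. For each $m\ge2$ there are pencils on which the method fails with probability close to one (Theorem 3). This cannot happen for $m=1$ (Theorem 2).

The proof rests on a dichotomy. An orbit that does not terminate converges either exactly linearly or at least quadratically. Linear convergence to a wrong eigenvalue is excluded, outside a null set, by a cone argument based on the asymptotics of restarted conjugate gradients [2, 7, 8]. The quadratic case is the main difficulty, because the Krylov basis degenerates there. We handle it by comparing volumes. Roughly speaking, one step can at worst square the volume of a set, and quadratic convergence would require more contraction than that.

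Section 2 fixes notation, and Section 3 contains the local analysis. The example of misconvergence is given in Section 4 and the main theorem is proved in Section 5. Section 6 lists what remains open.

## 2 The Inverse Free Iteration

We study the following iteration from [10].

**Algorithm 1:** Inverse Free Krylov Subspace Method.

> Choose $m\ge1$ and $x_0\neq0$.
> For $k=0,1,2,\dots$, set $\rho_k=\rho(x_k)$ and $C_k=A-\rho_kB$, and let $x_{k+1}$ minimize $\rho$ on
> $\mathcal K(x_k)=\operatorname{span}\{x_k,C_kx_k,\dots,C_k^mx_k\}$.

A *preconditioner* is a nonsingular matrix $L$. The preconditioned method is Algorithm 1 applied to $(L^{-1}AL^{-T},L^{-1}BL^{-T})$ and $L^Tx_0$. In the original variables, its search space is spanned by $(TC_k)^jx_k$, $0\le j\le m$, where $T=(LL^T)^{-1}$. A property holds for *generic* $L$ if it holds outside the zero set of a nonzero polynomial in the entries of $L$.

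We write $x_{k+1}=F(x_k)$ and regard $F$ as a map of real projective space, whose standard measure we normalize to have total mass one. A point $x$ is *regular* if $\dim\mathcal K(x)=m+1$, the smallest Ritz value on $\mathcal K(x)$ is simple, and the absolute Jacobian determinant $J(x)$ of $F$ is nonzero. The first two conditions make $F$ analytic near $x$. An orbit *terminates* if it reaches an eigenvector. Eigenvectors are not regular.

**Proposition 1** *Suppose that almost every point is regular, and let $Z$ be a null set. Then, for almost every $x_0$, all iterates are regular and none lies in $Z$.*

**Proof** Add the irregular points to $Z$. On the regular set $F$ is a local diffeomorphism, so the regular preimages of a null set form a null set. Iterate this and take the countable union. $\square$

Throughout, $\mathcal P_m$ denotes the polynomials of degree at most $m$, with any fixed norm. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that may depend on the pencil and on $m$. In Section 3 they may also depend on the orbit, but never on $k$.

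### 2.1 The iteration near an eigenspace

For a unit vector $x$, put $C=A-\rho(x)B$, $r=Cx$ and $\tau=\rho(x)-\rho(F(x))$. Fix $\alpha>0$ with $\alpha\|A-\rho B\|\le1$ for $\lambda_1\le\rho\le\lambda_n$. Since $x^Tr=0$, the vector $y=x-\alpha r$ satisfies $y^TCy\le-\alpha\|r\|^2$ and $\|y\|^2\le2$. Hence $\tau\gtrsim\|r\|^2$. Along any orbit, therefore, $r_k\to0$ and $\rho_k$ decreases to an eigenvalue, as in [10, Theorem 1].

A shift of the pencil does not change the iteration. *When we study an eigenvalue, we shift it to zero.* We then write

$$x=u+e,\qquad u\in\ker A,\quad e\in\operatorname{range}A,\quad \epsilon=\|e\|.$$

For $\|u\|\asymp1$ and small $\epsilon$, we have $\rho=O(\epsilon^2)$ and $r=Ae+O(\epsilon^2)$. If also $\rho(F(x))>0$, then $\tau<\rho$, and so

$$\rho\asymp\tau\asymp\|r\|^2\asymp\epsilon^2. \tag{2}$$

This applies eventually along every nonterminating orbit with limit zero. In particular, $\limsup\rho_{k+1}/\rho_k<1$, and $\epsilon_k$ tends to zero geometrically.

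### 2.2 The limiting map

Call $e\in\operatorname{range}A$ *admissible* if the matrix $(e^TA^{i+j+1}e)_{i,j=1}^m$ is positive definite. There is then a unique $p_e\in\mathcal P_m$ with $p_e(0)=1$ and $Ap_e(A)e\perp A^je$ for $1\le j\le m$. Set $\Phi(e)=p_e(A)e$. This is one cycle of restarted conjugate gradients, although $A$ may be indefinite.

**Lemma 1** *Let $u$ range over a compact set of nonzero vectors in $\ker A$, and $v$ over a compact set of admissible unit vectors. For small $\epsilon>0$ and $x=u+\epsilon v$, the point $F(x)$ is represented by $p(C)x$, where $p(0)=1$. The polynomial $p$ is analytic in $(u,v,\epsilon)$ and equals $p_v$ at $\epsilon=0$. With this normalization,*

$$F(u+e)=u+\Phi(e)+E(u,e),\qquad E=O(\epsilon^2),\quad DE=O(\epsilon).$$

**Proof** The functions $\rho(x)/\epsilon^2$ and $C^jx/\epsilon$, $j\ge1$, extend analytically to $\epsilon=0$, where the latter equals $A^jv$. For $y=x+\sum_{j=1}^m\alpha_jC^jx$, the function $\rho(y)/\epsilon^2$ is therefore analytic. At $\epsilon=0$ it equals

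$$\Big(v+\sum\alpha_jA^jv\Big)^TA\Big(v+\sum\alpha_jA^jv\Big)\Big/u^TBu,$$

which is strictly convex in $\alpha$. By the implicit function theorem, its minimizer continues analytically as a strict local minimizer. A strict local minimizer of a Rayleigh quotient on a subspace is the unique global one, up to scale. Finally, $E$ is $\epsilon^2$ times an analytic function of $(u,v,\epsilon)$. $\square$

## 3 Local Convergence Analysis

The results of this section hold for every pencil. We first separate the two possible speeds of convergence.

For a symmetric matrix $H$ and a unit vector $d$, let $\beta(H,d)$ be the minimum of $\|\pi(H)d\|$ over monic polynomials $\pi$ of degree $m$. We choose a minimizer with all zeros in $[-\|H\|,\|H\|]$. It satisfies $\pi(H)d\perp H^jd$ for $j<m$. For bounded $H$,

$$\|q(H)d\|\gtrsim\beta(H,d)\,\|q\|,\qquad q\in\mathcal P_m. \tag{3}$$

To see this when $\beta>0$, expand $q$ in the monic orthogonal polynomials $\pi^{(j)}$, $j\le m$. Their coefficients are bounded, and $\|\pi^{(j)}(H)d\|\ge\beta/\|H\|^{m-j}$.

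Along an orbit, put $d_k=r_k/\|r_k\|$ and $\beta_k=\beta(C_k,d_k)$, and let $\pi_k$ be the minimizer.

**Lemma 2** *For a nonterminating orbit with $\rho_k\to0$, the limit $\beta=\lim\beta_k$ exists. If $\beta=0$, then $\epsilon_{k+1}\lesssim\epsilon_k^2$.*

**Proof** Take unit iterates and write $x_{k+1}=p_k(C_k)x_k$. Then $\|p_k\|\gtrsim1$, and

$$r_{k+1}=p_k(C_k)r_k+\tau_kBx_{k+1},\qquad r_{k+1}\perp C_k^jr_k\quad(0\le j<m). \tag{4}$$

We claim that, for a constant $K$ and all large $k$,

$$\beta_{k+1}^2\ge\beta_k^2-K\tau_k. \tag{5}$$

By (2), we may assume that $\beta_k/\epsilon_k$ exceeds a large constant. Then (3) and (4) give $\|r_{k+1}\|\gtrsim\beta_k\epsilon_k$. Hence $d_{k+1}$ is within $O(\epsilon_k/\beta_k)$ of $\operatorname{span}\{C_k^jd_k:j\le m\}$. By the orthogonality in (4),

$$\sin\angle\big(d_{k+1},\pi_k(C_k)d_k\big)=O(\epsilon_k/\beta_k). \tag{6}$$

Thus $(d_{k+1}^T\pi_k(C_k)d_k)^2\ge\beta_k^2-O(\epsilon_k^2)$. On the other hand,

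$$d_{k+1}^T\pi_k(C_k)d_k=d_{k+1}^T\pi_{k+1}(C_k)d_k=d_k^T\pi_{k+1}(C_{k+1})d_{k+1}+O(\tau_k),$$

whose modulus is at most $\beta_{k+1}+O(\tau_k)$. This proves (5). The bounded sequence $\beta_k^2-K\rho_k$ is therefore eventually nondecreasing, and $\beta$ exists.

If $\beta=0$, monotonicity gives $\beta_k^2\le K\rho_k$, so $\pi_k(A)Ae_k=O(\epsilon_k^2)$. Let $\gamma$ be one third of the least distance between distinct eigenvalues of $A$. At most $m$ distinct nonzero eigenvalues $\sigma_i$ of $A$ lie within $\gamma$ of a zero of $\pi_k$. The components of $e_k$ at all other eigenvalues are $O(\epsilon_k^2)$. For $q(\sigma)=\prod_i(1-\sigma/\sigma_i)$, we obtain $q(C_k)x_k=u_k+O(\epsilon_k^2)$. Hence $\rho_{k+1}\lesssim\epsilon_k^4$, and (2) finishes the proof. $\square$

When $\beta>0$, the orbit behaves like restarted conjugate gradients. For positive definite linear systems, the limiting behavior was studied by Akaike [2] and Forsythe [8], and convergence of the restart polynomials is due to Zhuk (see [7, Section 1.3]). The estimates (7) below, and their use in computing a derivative, have counterparts in [7, Lemmas 2.1 and 3.3]. We include proofs because our matrix may be indefinite and our recurrence is perturbed.

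**Lemma 3** *Suppose that $\beta>0$ in Lemma 2. Then $\rho_{k+1}/\rho_k$ tends to a number $h\in(0,1)$. There is a polynomial $Q$ of degree $2m$, with $Q(0)=1$ and only positive zeros, such that the following holds for every limit point $v$ of $e_{2k}/\|e_{2k}\|$. The vectors $v$ and $\Phi(v)$ are admissible, and*

$$\Phi^2(v)=Q(A)v=hv,\qquad D\Phi^{2j}(v)=Q(A)^j+O(jh^j),$$

*uniformly in $v$ and $j$.*

**Proof** Write $\beta(d)=\beta(A,d)$, let $\pi_d$ be the minimizer, and put $U(d)=\pi_d(A)d/\beta(d)$. These functions are smooth where $\beta(d)\ge\beta/2$. By (6), $d_{k+1}=\pm U(d_k)+O(\epsilon_k)$.

Let $d'=U(d)$ and $d''=U(d')$. Orthogonality gives $d^T\pi_{d'}(A)d'=\beta(d)$. Hence $\beta(d')\ge\beta(d)$ and $d^Td''=\beta(d)/\beta(d')$. For $q\in\mathcal P_{m-1}$, the vector $q(A)\pi_d(A)d$ is orthogonal to both $d$ and $d''$, so

$$d''^Tq(A)\pi_d(A)d''=(d''-d)^Tq(A)\pi_d(A)(d''-d).$$

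Comparing with the linear equations that define $\pi_{d''}$, we find

$$\|\pi_{d''}-\pi_d\|\lesssim\|d''-d\|^2\lesssim\beta(d')-\beta(d). \tag{7}$$

Along the orbit, the right side telescopes up to summable errors. Thus $\pi_{2k}\to\pi$ and $\pi_{2k+1}\to\tilde\pi$. Every limit point $d$ of $d_k$ satisfies $U^2(d)=d$, that is, $\tilde\pi(A)\pi(A)d=\beta^2d$.

The zeros of $\pi_d$ are the Ritz values of $A$ on $\operatorname{span}\{A^jd:j<m\}$. They are nonnegative, because $A$ is positive definite on each $\mathcal K(x_k)$. By (3) and (4), the $p_k$ are bounded, and their limits along a subsequence with $d_k\to d$ are multiples of $\pi_d$. Also $|p_k(0)|\to1$, since $x_{k+1}=p_k(0)x_k+O(\epsilon_k)$. Therefore $\pi_d(0)\ne0$, and all zeros are positive. This proves admissibility and the first identity, with

$$Q=\frac{\pi\tilde\pi}{\pi(0)\tilde\pi(0)},\qquad h=\frac{\beta^2}{\pi(0)\tilde\pi(0)}>0.$$

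Put $v_1=\Phi(v)$. Since $p_{v_1}-p_v$ vanishes at zero,

$$h\,v^TAv=v_1^TAp_{v_1}(A)v=v_1^TAp_v(A)v=v_1^TAv_1.$$

The same holds for the odd subsequence. Lemma 1 and (2) now give $\rho_{k+1}/\rho_k\to h<1$.

Finally, let $Q_e=p_{\Phi(e)}p_e$ for $e$ near $v$. By (7), $Q_{\Phi^2(e)}-Q_e=O(\|e-v\|^2)$. For each fixed $j$, it follows that $\Phi^{2j}(e)=Q_e(A)^je+O(\|e-v\|^2)$. The derivative at $v$ in the direction $\delta e$ is therefore $Q(A)^j\delta e+jh^{j-1}\delta Q(A)v$, where $\|\delta Q\|\lesssim\|\delta e\|$. $\square$

We can now exclude linear convergence to a wrong eigenvalue. The argument does not need the directions $e_{2k}/\|e_{2k}\|$ to converge, which can fail even for linear systems when $m\ge4$ [7].

**Theorem 1** *Let $\lambda>\lambda_1$ be an eigenvalue. There is a null set that is met by every nonterminating orbit with $\rho_k\to\lambda$ and $\beta>0$.*

**Proof** Shift $\lambda$ to zero and take such an orbit. The matrix $A$ has a negative eigenvalue, at which $Q>1$. Choose $j$ so large that each eigenvalue of $M=Q(A)^j$ has modulus at most $1$ or at least $4$, and that the error $O(jh^j)$ in Lemma 3 is less than $1/4$. Let $G=F^{2j}$, normalized as in Lemma 1. For a neighborhood $\mathcal N$ of the limit set of $e_{2k}/\|e_{2k}\|$, put

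$$\mathcal O=\{u+e:\ \tfrac12<\|u\|<2,\ \ 0<\|e\|<\delta,\ \ e/\|e\|\in\mathcal N\}.$$

If $\mathcal N$ and $\delta$ are small enough, then

$$\|G(x)-G(x')-M(x-x')\|\le\tfrac12\|x-x'\|,\qquad x,x'\in\mathcal O. \tag{8}$$

Indeed, Lemmas 1 and 3 give $\|DG-M\|\le1/2$ on a fixed, slightly larger set of the same form. This proves (8) when $\|x-x'\|\le\theta\max(\epsilon,\epsilon')$, for some fixed $\theta>0$. Shrinking $\mathcal N$ and $\delta$ further, we can arrange that $\|G(x)-Mx\|\le\theta\epsilon/4$ on $\mathcal O$. This proves (8) for the other pairs.

Let $W$ be the Borel set of points whose entire $G$-orbit lies in $\mathcal O$. Split the difference of two points of $W$ as $z_++z_-$, where $z_+$ belongs to the eigenvalues of $M$ of modulus at least $4$. If $\|z_+\|\ge\|z_-\|$, then (8) shows that this inequality persists and that $\|z_+\|$ at least triples at each step. As $\mathcal O$ is bounded, the two points coincide. Thus $W$ meets each line parallel to an expanding eigenvector at most once, and $W$ is null.

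Since $u_{k+1}=u_k+O(\epsilon_k^2)$, for large even $k$ the set $W$ contains a segment of multiples of $x_k$. The lines through the origin with this property form a null set. We may take $\delta$ rational and $\mathcal N$ a finite union of sets from a countable base, so only countably many sets $W$ occur. $\square$

For steepest descent, the quadratic case can also be treated directly.

**Theorem 2** *Let $m=1$. For every pencil and every preconditioner, $\rho_k\to\lambda_1$ for almost every $x_0$.*

**Proof** Absorb the preconditioner into the pencil. The claim is clear if there are at most two distinct eigenvalues. Otherwise every eigenspace has codimension at least two, and $F$ is analytic on the connected complement of the eigenspaces. Shift an interior eigenvalue to zero. With $r=Ae$ and $\alpha=r^Tr/r^TAr$, differentiation gives

$$D\Phi(e)=\Big(I-\frac{2rr^TA}{r^TAr}\Big)(I-\alpha A).$$

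The first factor is a reflection. Since $A$ is indefinite, we can choose $e$ so that $1/\alpha$ is positive and is not an eigenvalue of $A$. By Lemma 1, $J$ does not vanish identically, so almost every point is regular.

By Proposition 1 and Theorem 1, it remains to treat orbits with $\beta=0$ and a wrong limit, which we shift to zero. Since $\beta_k\to0$ and $r_k^TAr_k>0$, their directions $e_k/\|e_k\|$ approach the set of unit eigenvectors of $A$ with positive eigenvalues. Define $\mathcal O$ as above from a small neighborhood of that set. For an integer $K$, let $W$ consist of the points whose orbits stay in $\mathcal O$ and satisfy $\epsilon_{k+1}\le K\epsilon_k^2$. As before, it suffices to show that $W$ is null for small $\delta$.

On $\mathcal O$, Lemma 1 gives $F(x)=x-\alpha(x)Cx$ with $\alpha\asymp1$ and $\nabla\alpha=O(1/\epsilon)$. Treating near and distant pairs separately, we get $|\alpha(x)-\alpha(x')|\lesssim\|x-x'\|/\bar\epsilon$, where $\bar\epsilon=\max(\epsilon,\epsilon')$. Hence $F$ has a Lipschitz constant $\Lambda$ independent of small $\delta$.

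Let $Az=-az$ with $a>0$ and $\|z\|=1$. Then

$$z^TF(x)=(1+a\alpha)z^Tx+\alpha\rho\,z^TBx.$$

On $W$ this implies $z^Tx=O(\epsilon^2)$. For two orbits in $W$, subtraction gives

$$|z^T(x_{k+1}-x'_{k+1})|\ge|z^T(x_k-x'_k)|-O(\bar\epsilon_k\Lambda^k)\|x_0-x_0'\|.$$

The left side tends to zero, and $K\bar\epsilon_k\le(K\delta)^{2^k}$. For small $\delta$, summation yields $|z^T(x_0-x_0')|\le\frac12\|x_0-x_0'\|$. Thus $W$ meets each line parallel to $z$ at most once. $\square$

## 4 An Example of Misconvergence

A larger search space gives a smaller Rayleigh quotient in a single step. Nevertheless, Theorem 2 is false for every $m\ge2$.

Let

$$A_0=\begin{pmatrix}6&3\\3&1\end{pmatrix},\qquad B_0=\begin{pmatrix}5&3\\3&2\end{pmatrix}.$$

Then $B_0>0$, both matrices have trace $7$, and $A_0-B_0=\operatorname{diag}(1,-1)$. The eigenvalues of $(A_0,B_0)$ are $(-1\pm\sqrt{13})/2$. Put $t=\lfloor m/2\rfloor$, choose distinct and sufficiently small numbers $\delta_1,\dots,\delta_t$ with sum zero, and set

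$$A=\bigoplus_{j=1}^t\big((A_0+\delta_jB_0)\otimes I_\nu\big)\oplus(0),\qquad B=\bigoplus_{j=1}^t\big(B_0\otimes I_\nu\big)\oplus(2).$$

This pencil has order $n=2t\nu+1$ and largest multiplicity $\nu$. It has $t\nu$ negative eigenvalues, $t\nu$ positive ones, and the median eigenvalue $0$.

**Theorem 3** *Let $m\ge2$, and apply Algorithm 1 to this pencil with a standard Gaussian $x_0$. With probability tending to one as $\nu\to\infty$, the first iterate $x_1$ is an exact eigenvector for the eigenvalue $0$.*

**Proof** By the law of large numbers, $\rho_0\to1$ in probability. Each matrix $A_0+(\delta_j-\rho_0)B_0$ is then close to $\operatorname{diag}(1,-1)$, and has orthonormal eigenvectors $v_{j1},v_{j2}$ close to the coordinate vectors. Write the $j$th block of $x_0$ as $v_{j1}\otimes\xi_{j1}+v_{j2}\otimes\xi_{j2}$. The Gram matrix of $\xi_{j1},\xi_{j2}$, divided by $\nu$, tends to $I_2$ in probability.

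The matrix $C_0$ has at most $2t+1\le m+1$ distinct eigenvalues. Its last diagonal entry is close to $-2$ and is a simple eigenvalue. Hence $\mathcal K(x_0)$ contains the last coordinate vector, and it is contained in the span of that vector and the vectors $v_{ji}\otimes\xi_{ji}$.

On the latter vectors, the matrix of $A/\nu$ is block diagonal, with blocks close to $\operatorname{diag}(6,1)$. It is therefore positive definite. So the last coordinate vector is the unique minimizer of $\rho$ on $\mathcal K(x_0)$, up to scale. $\square$

The residual of $x_1$ is zero, so no residual test detects the failure. For $m\ge20$ and large $\nu$, the example satisfies (1).

## 5 Generic Preconditioning

In this section we assume (1), and we put

$$R=14m+6\nu+7,\qquad \ell=R+7m+3,\qquad N=4m+3.$$

Then (1) reads $n\ge3\ell+\nu$.

We use three standard facts [5, 15]. Projections of complex constructible sets are constructible. A constructible set that misses a nonempty Euclidean open set lies in a proper algebraic subset. The number of connected components of the fibers of a semialgebraic map is bounded. By the second fact, a constructible property holds for generic $L$ once it holds near one complex $L$.

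### 5.1 Regular points

**Lemma 4** *For generic $L$, almost every point is regular.*

**Proof** We use the original variables, and allow $x$ and the symmetric matrix $T$ to be complex. Consider the following conditions:

- $x^TBx\ne0$, and the $B$-Gram matrix of $(TC)^jx$, $0\le j\le m$, is nonsingular;
- the Ritz values are distinct;
- each Ritz vector, as a function of $x$ in projective space, has nonzero Jacobian.

They define an open constructible set of pairs $(T,x)$. It suffices to find one such pair, and $T$ may be singular.

For $1\le i\le m+2$, choose a vector in the plane spanned by the $i$th and $(i+\ell)$th vectors of a $B$-orthonormal eigenbasis. As $\lambda_i<\lambda_{i+\ell}$, we can obtain in this way a matrix $V$ with $V^TBV=I$ such that $\Theta=V^TAV$ is diagonal with distinct entries. Take $T=VV^T$ and $x=V\xi$, where $\xi$ has no zero entry and $\rho(x)$ is less than the second smallest entry of $\Theta$.

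On $\operatorname{range}V$, the iteration is restarted Lanczos for $\Theta$. Its $m+1$ Ritz values strictly interlace the entries of $\Theta$, and none equals $\rho(x)$. A Ritz vector is $y=p(\Theta)\xi$, where the zeros of $p$ are the other Ritz values. Thus $p(\Theta)$ is nonsingular and $p(\rho(x))\ne0$. Since $TC$ maps into $\operatorname{range}V$, the derivative of the Ritz vector acts on the quotient by $\operatorname{range}V$ as multiplication by $p(\rho(x))$.

Within $\operatorname{range}V$, suppose that a variation $\delta\xi$ gives $\delta y=0$ after rescaling $p$. Then $z=p(\Theta)\delta\xi=-\delta p(\Theta)\xi$ lies in the Krylov space. Let $\theta$ be the Ritz value. Differentiating $\xi^Tq(\Theta)(\Theta-\theta)y=0$, for $q\in\mathcal P_m$, shows that $(\Theta-\theta)z-\delta\theta\,y$ is orthogonal to that space. Testing with $y$ gives $\delta\theta=0$. Hence $z$ is a multiple of $y$, and $\delta\xi$ is a multiple of $\xi$. $\square$

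### 5.2 A rank condition

The Jacobian of $F$ will be expressed through $N$ quadratic forms. We show here that, generically, every nontrivial combination of them has large rank.

Let $C=A-\rho B$ have eigenvalues $\sigma_i$ and spectral projectors $P_i$. For a rational function $f$ with divided differences $f[\cdot,\cdot]$, put

$$\partial f=-\frac{d}{d\rho}f(A-\rho B)=\sum_{i,j}f[\sigma_i,\sigma_j]P_iBP_j.$$

Given a nonzero $p\in\mathcal P_m$ and a number $\tau$, let $C^+=C+\tau B$ and $\varphi(\sigma)=\sigma/p(\sigma)^2$. Define

$$g(f)=y^TC^+f(C)y,\quad a(f)=y^TC^+(\partial f)y,\quad b(f)=y^Tf(C)y,\quad c=y^T(\partial\varphi)y.$$

We need the combinations

$$g(f_1)+a(f_2)+b(f_3)+\gamma c,\qquad f_1\in\frac{\mathcal P_{2m}}{p^2},\quad f_2\in\frac{\mathcal P_m}{p},\quad f_3\in\frac{\sigma\mathcal P_m}{p^3}. \tag{9}$$

A constant $f_2$ contributes nothing, so there are $N$ coefficients. The symmetric matrix of (9) is

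$$\sum_iS_0(\sigma_i)P_i+\sum_{i,j}S_1(\sigma_i,\sigma_j)P_iBP_j+\sum_{i,k,j}S_2(\sigma_i,\sigma_k,\sigma_j)P_iBP_kBP_j, \tag{10}$$

where

$$\begin{aligned}
S_0(\sigma)&=\sigma f_1(\sigma)+f_3(\sigma),\\
S_1(\sigma,\sigma')&=\tfrac\tau2\big(f_1(\sigma)+f_1(\sigma')\big)+\tfrac12(\sigma+\sigma')f_2[\sigma,\sigma']+\gamma\varphi[\sigma,\sigma'],\\
S_2(\sigma,\sigma'',\sigma')&=\tfrac\tau2\big(f_2[\sigma,\sigma'']+f_2[\sigma'',\sigma']\big).
\end{aligned} \tag{11}$$

After multiplication by $p^3$ in each variable, these become polynomials of degree at most $3m+1$ in each variable. We call them the numerators of $S=(S_0,S_1,S_2)$.

The complex pairs $(p,S)$ with numerators of this degree, where $p$ and $S$ are nonzero and each is taken up to scale, form a compact variety. It is a projective bundle over the space of $p$. Let $\mathcal V$ be the Zariski closure in it of the pairs given by (11). Counting $p$, $\tau$ and the coefficients gives

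$$\dim\mathcal V\le m+1+(N-1)=5m+3.$$

For fixed $\sigma''$, the numerator of $S_2$ is a kernel of rank at most two in $(\sigma,\sigma')$. This is a closed condition, so it holds throughout $\mathcal V$.

A pencil satisfies the *rank condition* at an eigenvalue $\lambda$ if, for $C=A-\lambda B$:

- **(R1)** The nonzero eigenvalues of $C$ are simple, its zero eigenvalue is semisimple, and the compression of $B$ to $\ker C$ has simple eigenvalues.
- **(R2)** For each $(p,S)\in\mathcal V$, the matrix (10), with all sums restricted to indices satisfying $\sigma_ip(\sigma_i)\ne0$, has rank at least $R$.

**Lemma 5** *For generic $L$, the preconditioned pencil satisfies the rank condition at every eigenvalue.*

**Proof** Shift the eigenvalue to zero. The condition is constructible, so it suffices to verify it near one complex congruence of the pencil. List $3\ell$ nonzero eigenvalues of the pencil in order, with multiplicity, and group the entries $i$, $i+\ell$, $i+2\ell$. Since $\ell\ge\nu$, each triple consists of distinct numbers. We use a block diagonal pencil with one $3\times3$ block for each triple and $1\times1$ blocks for the other eigenvalues.

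Say that a $3\times3$ block $(C,B)$ *detects* $(p,S)$ if $C$ has simple spectrum, $p(C)$ is nonsingular, and (10) is nonzero. Every $(p,S)$ is detected by some block with a prescribed triple of eigenvalues. To see this, let $M$ be an unreduced symmetric tridiagonal matrix whose eigenvalues are the reciprocals of the triple. For arbitrary distinct nonzero $\sigma_i$, the block

$$C=\operatorname{diag}(\sigma_1,\sigma_2,\sigma_3),\qquad B=C^{1/2}MC^{1/2}$$

lies in the required complex congruence class. The $(1,3)$ entry of (10) is $S_2(\sigma_1,\sigma_2,\sigma_3)B_{12}B_{23}$. If $S_2\equiv0$, the $(1,2)$ entry is $S_1(\sigma_1,\sigma_2)B_{12}$. If also $S_1\equiv0$, the matrix is $S_0(C)$. In each case a suitable choice of the $\sigma_i$ detects $(p,S)$.

Failure to detect a fixed pair is thus a condition of codimension at least one on the congruence of a block. Failure on $5m+4$ given blocks has codimension greater than $\dim\mathcal V$. For a generic choice of blocks, therefore, every pair in $\mathcal V$ is detected by at least $\ell-(5m+3)=R+2m$ blocks. For such a choice (R1) holds, and the ranks in (R2) are at least $R+2m$.

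Condition (R1) persists under small changes of the congruence. Suppose that (R2) fails along a sequence of congruences tending to the chosen one. By compactness, we may assume that the violating pairs converge to some $(p,S)\in\mathcal V$.

From each violating matrix, remove the at most $m$ further indices whose limiting eigenvalues are zeros of $p$. Removing an outer index in (10) does not increase the rank. Removing a middle index changes the matrix by rank at most two. The resulting matrices have rank less than $R+2m$, and they converge to a matrix of rank at least $R+2m$. This is impossible. $\square$

### 5.3 Negative moments of the Jacobian

Shift an eigenvalue to zero. Let $\Omega_\epsilon$ be the set of regular $x$ such that $\rho(F(x))>0$ and both $x$ and $F(x)$ satisfy $\|e\|\le\epsilon\|u\|$. The next lemma is the key estimate. It is essential that $s$ may approach $1$.

**Lemma 6** *Assume the rank condition at zero. Uniformly for small $\epsilon$ and $\frac12\le s<1$,*

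$$\int_{\Omega_\epsilon}J^{-s}\lesssim\epsilon\,(1-s)^{-2m-1}.$$

**Proof** By summation over dyadic shells, it suffices to bound the Lebesgue integral over the points of

$$X=\{u+e:\ 1\le\|u\|\le2,\ \ \epsilon/2<\|e\|/\|u\|\le\epsilon\}$$

that represent elements of $\Omega_\epsilon$.

*Step 1: The equations for one iteration.* Write $F(x)$ as $y=p(C)x$. The class of $p$ up to scale stays away from the constants. Indeed, if $p=1+q$ with $q(0)=0$ and $\|q\|$ small, then $\tau\lesssim\|q\|\epsilon^2$, contrary to (2). By compactness, we may restrict $p$ to a small neighborhood, independent of $\epsilon$, of a nonconstant polynomial $p_0$.

Choose a real $\sigma_*$ that is neither a zero of $p_0$ nor an eigenvalue of $A$. Put $w=\sigma-\sigma_*$ and normalize

$$p=\prod_{j=1}^m(1-\zeta_jw).$$

The $\zeta_j$ are bounded, and the coefficients of $w,\dots,w^m$ are coordinates for $p$. Regard $\mu=(p,\rho,\rho^+)\in\mathbb R^{m+2}$ as independent of $x$, with $\tau=\rho-\rho^+$, so that $C^+=A-\rho^+B$. By (2), we may confine $\mu$ to a bounded open set $\mathcal M$ on which $\rho\asymp\tau\asymp\epsilon^2$.

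The value $\mu(x)$ produced by the algorithm solves

$$\Psi(x,\mu):=\big(g(1),\ g(w/p),\dots,g(w^m/p),\ b(\varphi)\big)=0,\qquad y=p(C)x.$$

These are the Galerkin conditions together with $x^TCx=0$. They are polynomial in $(x,\mu)$. At the solution,

$$\det\partial_\mu\Psi=\pm(x^TBx)(y^TBy)\,\Gamma,\qquad \Gamma=\det\big(x^Tw^i(C)\,C^+w^j(C)\,x\big)_{i,j=1}^m.$$

Here we used that $b(\varphi)$ depends on $\mu$ only through $\rho$, and that the derivative of $g(1)$ with respect to $p$ vanishes. The number $\Gamma$ is bounded. It is nonzero because $\mathcal K(x)$ has full dimension and the smallest Ritz value is simple.

*Step 2: The Jacobian.* Differentiate $\Psi$ with respect to $\mu$ at fixed $y$ instead of fixed $x$. Now $g(1)$ depends only on $\rho^+$, and the determinant is $\pm(y^TBy)D$, where

$$D=\det\begin{pmatrix}H&\big(a(w^i/p)\big)_i\\[2pt] \big(2b(\sigma w^j/p^3)\big)_j&c\end{pmatrix},\qquad H=\big(g(w^{i+j}/p^2)\big)_{i,j=1}^m.$$

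Put $\Delta=D\det p(C)$. Up to sign, this is the Jacobian determinant of $(x,p,\rho)\mapsto(y,(g(w^i/p))_i,b(\varphi))$, so it is a polynomial in $(x,\mu)$. Implicit differentiation gives

$$J(x)=\frac{|\Delta|}{x^TBx\,|\Gamma|}\Big(\frac{\|x\|}{\|y\|}\Big)^n.$$

Choose the eigenvalues $\sigma_i(\rho)$ and orthonormal eigenvectors $v_i(\rho)$ of $C$ to be analytic near $\rho=0$ [12]. Let $I_0=\{i:\sigma_i(0)=0\}$ and $\nu_0=|I_0|\le\nu$. By (R1), the eigenvalues indexed by $I_0$ have mutual distances $\asymp\rho$, and all other distances are $\asymp1$. Define

$$\kappa=\prod_j\max_{i\in I_0}|1-\zeta_j(\sigma_i-\sigma_*)|,\qquad \chi=\prod_j\min_{1\le i\le n}|1-\zeta_j(\sigma_i-\sigma_*)|.$$

We have $\|y\|\lesssim1$. Since the direction of $y$ is close to $\ker A$, we also have $\|y\|\lesssim\kappa$. For each $j$, all but the smallest of the factors indexed by $I_0$ are comparable to the largest. Consequently,

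$$J\gtrsim|\Delta|\,\kappa^{1-\nu_0},\qquad |\det p(C)|\,\kappa^{1-\nu_0}\gtrsim\chi. \tag{12}$$

*Step 3: The joint distribution of the forms.* Fix $\mu\in\mathcal M$ with $p(C)$ nonsingular. Consider the $N$ forms consisting of the $m+2$ components of $\Psi$ and

$$g(w^{m+i}/p^2),\quad a(w^i/p),\quad b(\sigma w^i/p^3)\quad(1\le i\le m),\qquad c. \tag{13}$$

They span the family (9), and $D$ is a polynomial in their values. Let $\omega\in\mathbb R^N$ be the coefficients of a combination, and let $\|S\|$ be the norm of its numerators. We claim that

$$\|S\|\gtrsim\tau^2\|\omega\|. \tag{14}$$

First, $S_2/\tau$ determines $f_2$, since $f_2(\sigma_*)=0$. So the coefficients of $f_2$ are $O(\|S\|/\tau)$. Next, the linear map

$$(f,\gamma)\mapsto\tfrac12\big(f(\sigma)+f(\sigma')\big)+\gamma\varphi[\sigma,\sigma']$$

is injective. An element of its kernel has $f=-\gamma\varphi'$. If $\gamma\ne0$, the trapezoidal rule would be exact for $\varphi'$, so $\varphi$ would be a polynomial. But $\varphi$ has a pole, since $p$ is not constant. The injectivity is uniform for $p$ near $p_0$. Hence $S_1$ bounds the coefficients of $(\tau f_1,\gamma)$ by $O(\|S\|/\tau)$. Finally $S_0$ bounds those of $f_3$, and (14) follows.

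Let $I=\{i:\sigma_i(0)\,p_0(\sigma_i(0))=0\}$, so that $|I|\le m+\nu$. With $\dot v_i=dv_i/d\rho$, cut $x$-space into parallel affine slices by fixing

$$v_i^Ty,\qquad \dot v_i^Ty,\qquad v_i^TC^+y,\qquad \dot v_i^TC^+y\qquad(i\in I).$$

In $f(C)=\sum f(\sigma_i)v_iv_i^T$ and in its derivative with respect to $\rho$, only terms with $i\in I$ can be unbounded. Their contributions to our forms are constant on each slice. The values of the $N$ forms on the part of a slice in $X$ therefore lie in a cube of bounded side length.

Along the direction space of the slices, $v_i^Ty=v_i^TC^+y=0$ for $i\in I$. There the quadratic part of a combination is (10), with all sums restricted to indices outside $I$. The $R$th largest singular value of this matrix is $\gtrsim\|S\|$, provided that $\epsilon$ and the neighborhood of $p_0$ are small. Otherwise a limit with $p\to p_0$, $\rho\to0$ and $\|S\|=1$ would contradict (R2).

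On $\operatorname{span}\{v_i:i\notin I\}$, the matrix $p(C)$ and its inverse are bounded, and the direction space has codimension at most $3(m+\nu)$. By interlacing and (14), the quadratic part on a slice has at least

$$R-6(m+\nu)=2N+1$$

eigenvalues of modulus $\gtrsim\epsilon^4\|\omega\|$.

If the slices have dimension $l$, each meets $X$ in a set of diameter $O(\epsilon)$. By Theorem 5 of the Appendix, the image of Lebesgue measure on that set under the $N$ forms has density $O(\epsilon^{l-6N})$. The slices that meet $X$ have transverse measure $O(\epsilon^{n-\nu_0-l})$.

*Step 4: Integration.* For $\eta>0$, the function $W_\eta=(|\Delta|\kappa^{1-\nu_0}+\eta)^{-s}$ is bounded and continuous. By Step 1, $\mu(x)$ is a nondegenerate zero of $\Psi(x,\cdot)$, and the determinant there is bounded. Hence

$$W_\eta(x,\mu(x))\lesssim\liminf_{\delta\to0}\ \delta^{-m-2}\int_{\mathcal M}W_\eta(x,\mu)\,\mathbf 1_{\{\|\Psi\|_\infty<\delta\}}\,d\mu.$$

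Integrate over $x$, apply the theorems of Fatou and Fubini, and use Step 3 on each slice. For fixed $\epsilon$ and $\eta$, the normalized slice integrals are uniformly bounded, so we may let $\delta\to0$ inside the remaining integrals. Then let $\eta\to0$. By (12), the integral to be estimated is at most a constant times

$$\epsilon^{n-\nu_0-6N}\int_{\mathcal M}\chi^{-s}\Big(\sup_{\mathcal Q}\int_{\mathcal Q}|D|^{-s}\Big)d\mu. \tag{15}$$

Here $D$ is evaluated at $\Psi=0$, the values (13) are independent variables, and $\mathcal Q$ ranges over all cubes of a fixed side length.

We may assume that $\vartheta=\prod_{i<j}(\zeta_i-\zeta_j)\ne0$. Put $\phi_j=w/(1-\zeta_jw)$. The change from the functions $w^i/p$ to the $\phi_j$ has determinant $\pm\vartheta$. At $\Psi=0$, the functional $g$ vanishes on $\mathcal P_m/p$, which contains $\phi_i\phi_j$ for $i\ne j$. Thus $\det H=\vartheta^{-2}\prod_jg(\phi_j^2)$. By partial fractions,

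$$Y_j:=g(\phi_jw^m/p)=\frac{g(\phi_j^2)}{\prod_{i\ne j}(\zeta_j-\zeta_i)},\qquad\text{so}\qquad\det H=\pm Y_1\cdots Y_m.$$

The linear map from the variables $g(w^{m+i}/p^2)$ to the $Y_j$ has bounded entries and determinant $\pm\vartheta$. Real $\zeta_j$ give real $Y_j$, and conjugate pairs give conjugate pairs.

The integral of $|Y|^{-s}$ over an interval of bounded length is $O((1-s)^{-1})$. So is the integral of $|Y|^{-2s}$ over a disk of bounded radius. Now $D$ is affine in $c$ with slope $\det H$. Integrating first in $c$ and then in the $Y_j$, we obtain

$$\int_{\mathcal Q}|D|^{-s}\lesssim(1-s)^{-m-1}/|\vartheta|.$$

Finally, pass from the coefficients of $p$ to the $\zeta_j$, separately for each number of real $\zeta_j$. The Jacobian is a constant times $|\vartheta|$, and $\int\chi^{-s}d\zeta\lesssim(1-s)^{-m}$. Since $n-\nu_0-6N\ge1$ by (1), the bound (15) proves the lemma. $\square$

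### 5.4 Global convergence

We are ready for the main theorem.

**Theorem 4** *Let $m\ge1$, and let $(A,B)$ be a real symmetric pencil of order $n$ with $B>0$. Suppose that its eigenvalues have multiplicity at most $\nu$ and that $n\ge63m+19\nu+30$. Then, for a generic preconditioner $L$ and almost every $x_0$, the preconditioned Algorithm 1 does not terminate, $\rho_k\to\lambda_1$, and*

$$\lim_{k\to\infty}\frac{\rho_{k+1}-\lambda_1}{\rho_k-\lambda_1}\quad\text{exists and lies in }(0,1).$$

*The exceptional set of preconditioners does not depend on $x_0$.*

**Proof** Take $L$ as in Lemmas 4 and 5, and absorb it into the pencil. We first show that the case $\beta=0$ occurs only for a null set of starts, whatever the limiting eigenvalue.

Shift that eigenvalue to zero, fix a small $\delta\in(0,1)$, and put $\delta_k=\delta^{2^k}$. Let $W$ be the Borel set of $x$ with $F^k(x)\in\Omega_{\delta_k}$ for all $k\ge0$. By Lemma 2, every orbit of regular points with limit zero and $\beta=0$ enters $W$.

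Suppose that $W$ has positive measure. Since $F$ is a local diffeomorphism at regular points, each $W_k=F^k(W)$ is measurable and has positive measure $|W_k|$. The map $F$ is semialgebraic, so the number of regular preimages of a point is bounded. The change of variables formula gives $\int_{W_k}J\lesssim|W_{k+1}|$. By Hölder's inequality and Lemma 6,

$$|W_k|^{1+1/s}\le\Big(\int_{W_k}J\Big)\Big(\int_{W_k}J^{-s}\Big)^{1/s}\lesssim|W_{k+1}|\,\big(\delta_k(1-s)^{-2m-1}\big)^{1/s}.$$

Choose $1/s=1+(k+1)^{-2}$ and put $t_k=-\log|W_k|\ge0$. Then

$$t_{k+1}\le\big(2+(k+1)^{-2}\big)t_k-2^k\log(1/\delta)+O(\log(k+2)).$$

The products $\Pi_k=\prod_{i<k}(2+(i+1)^{-2})$ satisfy $\Pi_k\asymp2^k$. Dividing by $\Pi_{k+1}$, we find a constant $\theta>0$ such that

$$\frac{t_{k+1}}{\Pi_{k+1}}\le\frac{t_k}{\Pi_k}-\theta+O\big(2^{-k}\log(k+2)\big).$$

This forces $t_k<0$ for large $k$, a contradiction. Hence $W$ is null.

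Apply Proposition 1 to the union of these sets $W$ and the null sets of Theorem 1. For almost every $x_0$, the orbit consists of regular points, has $\beta>0$, and converges to no eigenvalue other than $\lambda_1$. Lemma 3 gives the limit of the ratios. $\square$

**Corollary 1** *If $n\ge63m+49$, the conclusions of Theorem 4 hold without preconditioning for almost every symmetric definite pencil of order $n$.*

**Proof** The proof used only the rank condition and the regularity of almost every point. The pencils with simple eigenvalues that fail one of these form a semialgebraic set. If this set had positive measure, it would have an interior point. All congruences of that pencil with $L$ near $I$ would then fail, contrary to Lemmas 4 and 5. $\square$

## 6 Concluding Remarks

Under the size condition (1) and with a generic preconditioner, the inverse free Krylov method reaches the smallest eigenvalue from almost every start. When $\lambda_1$ is simple, the hypothesis $\rho_k<\lambda_2$ of the rate bound in [10] is then satisfied after finitely many steps. Any preconditioner becomes generic with probability one after a single, arbitrarily small Gaussian perturbation of its entries. The example of Section 4 shows that exceptional preconditioners exist and can cause failure from most starts.

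Our theorems do not bound the number of steps spent above $\lambda_2$. We have not optimized the constants in (1), and we do not know whether a size condition is needed for generic pencils. We also do not know whether the method can fail on a set of positive measure when all eigenvalues are simple. Preconditioners that vary with $k$, and variants that retain the previous iterate, are not covered.

## A Appendix. Joint Density of Quadratic Polynomials

The following estimate was used in Lemma 6. It is an instance of the classical principle that a system of forms is well distributed when all its combinations have large rank, as in the work of Birch [4].

**Theorem 5** *Let $q=(q_1,\dots,q_N)$ be real polynomials of degree at most two on $\mathbb R^l$. Suppose that, for every unit vector $\omega$, the quadratic part of $\omega\cdot q$ has at least $2N+1$ eigenvalues of modulus at least $\alpha>0$. Then the image under $q$ of Lebesgue measure on any ball of radius $\epsilon$ has a density bounded by $K\epsilon^l(\alpha\epsilon^2)^{-N}$, where $K$ depends only on $l$ and $N$.*

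**Proof** Lebesgue measure on the ball is at most $O(\epsilon^l)$ times the Gaussian measure with the same center and covariance $\epsilon^2I$. For a standard normal variable $\xi$ and real $a,b$, we have $|\mathbb E\,e^{i(a\xi^2+b\xi)}|\le(1+4a^2)^{-1/4}$. Diagonalizing the quadratic part of $\omega\cdot q$ gives

$$|\mathbb E\,e^{i\omega\cdot q}|\le\big(1+4\alpha^2\epsilon^4\|\omega\|^2\big)^{-(2N+1)/4},\qquad\omega\in\mathbb R^N.$$

The right side has integral $O((\alpha\epsilon^2)^{-N})$. Fourier inversion completes the proof. $\square$
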